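# Polynomial Variance Blow-Up of Latent Vecchia and VIF Approximations for Smooth Gaussian Processes on Random Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Vecchia approximations condition each value of a Gaussian process on $m_v$ earlier neighbors, and Vecchia-inducing-points full-scale (VIF) approximations add $m$ inducing points. The convergence theory for VIF approximations rests on a covariance bound that is exponential in the sample size $n$. We study how far this bound can be improved for independent uniform inputs in $[0,1]^d$, $d\ge2$. The kernel is Matérn with smoothness $\nu>1$ or Gaussian, and there is no nugget.

For random ordering and all fixed $m\ge0$ and $m_v\ge d+1$, the largest approximate variance is almost surely at least $n^{\beta-o(1)}$, although every true variance equals one. The exponent $\beta$ is explicit, and it is positive apart from a boundary case in the plane. It equals $2-3/d$ for the 3/2-Matérn kernel and tends to infinity with $m_v$ for the Gaussian kernel. The same bound holds for coordinate ordering if $d\ge3$. The largest variance also diverges for maximin ordering with Euclidean neighbors if $1<\nu<2$, $d>2\nu$, and $m_v\ge d+2$. Conversely, the growth is at most polynomial for random ordering, Euclidean neighbors, and non-random inducing points. We derive corresponding condition number bounds for the VIFDU and FITC preconditioners.

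## 1 Introduction

Vecchia approximations (Vecchia, 1988; Datta et al., 2016) replace the joint density of a Gaussian process (GP) by a product of conditional densities, each involving at most $m_v$ neighbors. Gyger, Furrer, and Sigrist (2025) apply this construction to the residual left by $m$ inducing points and call the result a VIF approximation. Their analysis of the preconditioned conjugate gradient (CG) method relies on the estimate
$$\|\Sigma^{\mathrm s}\|_2\le(\alpha\lambda_{m+1}m_v)^n \tag{1}$$
for the approximate residual covariance $\Sigma^{\mathrm s}$ (their Lemma F.1). Here $\lambda_{m+1}$ is an eigenvalue of the exact covariance matrix, and the factor $\alpha$ in their proof depends on the approximate precision matrix. Their Theorems 5.1 and 5.2 inherit the exponent $n$.

A unit-variance GP has a covariance matrix of norm at most $n$. One might therefore expect that (1) can be replaced by $O(n)$, and that the approximate variances stay bounded, at least for typical inputs and enough neighbors.

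We show that both expectations fail for uniform random inputs, the design used in the simulations of Gyger et al. (2025). For the 3/2-Matérn kernel without a nugget and random ordering, the largest variance is at least $n^{2-3/d-o(1)}$. This holds for every fixed $m_v\ge d+1$ and every choice of a fixed number of inducing points, including none. We also show that the right-hand side of (1) can be replaced by $n^C$ for random ordering, Euclidean neighbors, and non-random inducing points.

The lower bound comes from neighbor sets that lie within a relative distance $\varepsilon$ of a hyperplane. Such a set produces a kriging weight of order at least $1/\varepsilon$. Its probability is a high power of $\varepsilon$ when $m_v$ is large, which suggests that it is harmless. However, nearly all of its points can be *reused*. We construct a chain that zigzags between two hyperplanes, in which each further large weight requires only one further point near a hyperplane. In a long chain, the initial cost that depends on $m_v$ becomes negligible.

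Kriging at small scales is known to reduce to polynomial or polyharmonic interpolation (Driscoll and Fornberg, 2002; Song et al., 2012). The closest earlier work is that of Szabo and Zhu (2024). They use the link with polynomial interpolation to analyze Vecchia processes, and they obtain optimal posterior contraction with specially chosen non-degenerate conditioning sets of fixed size. Schäfer et al. (2021) and Zhu et al. (2024) prove accuracy bounds for growing conditioning sets. Kaminetz and Webber (2026) relate low-rank plus Vecchia approximations to ordinary ones. Emery and Peláez (2011) compute the covariance errors of sequential simulation numerically. Gonçalves et al. (2026) prove that nearest-neighbor GPs with a fixed reference set have unbounded paths, an effect of conditional independence that leaves the variances bounded. We know of no earlier proof that the variances diverge on independent uniform inputs.

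Section 2 fixes the notation, Section 3 states the bounds, and Section 4 applies them to preconditioners. The appendices contain the proofs for Section 3.

## 2 VIF approximations for latent Gaussian processes

Let $b$ be a centered GP with covariance matrix $\Sigma$ at the ordered inputs $s_1,\dots,s_n$. For a finite set $E$, put
$$b_E(s)=b(s)-\mathbb E[b(s)\mid b(e),\,e\in E],\qquad w_E(x,z)=\frac{\langle b_E(x),b_E(z)\rangle}{\|b_E(z)\|^2}.$$
Inner products and norms of random variables are taken in $L^2$, with all locations held fixed.

Let $Z$ be the set of inducing points, and let $N(i)$ index the $\min(m_v,i-1)$ inputs nearest to $s_i$ among $s_1,\dots,s_{i-1}$. Ties are broken lexicographically by location. We allow two choices of the distance $\varrho$.

- The *Euclidean rule* uses $\varrho(s,t)=|G_0(s-t)|$ for a fixed invertible matrix $G_0$.
- The *correlation rule* uses $\varrho(s,t)=(1-|\mathrm{corr}(b_Z(s),b_Z(t))|)^{1/2}$ (Kang and Katzfuss, 2023; Gyger et al., 2025).

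Regress $b_Z(s_i)$ on the values of $b_Z$ at its neighbors. Denote the residual variance by $D_i$ and the coefficients by $A_{ij}$, with $A_{ij}=0$ for $j\notin N(i)$. The partial regression formula gives, for $j\in N(i)$,
$$A_{ij}=w_E(s_i,s_j),\qquad E=Z\cup\{s_l:l\in N(i),\ l\ne j\}. \tag{2}$$
With $B=I-A$, $D=\mathrm{diag}(D_i)$, and $\Sigma^{\mathrm l}$ the covariance matrix of $b-b_Z$, the VIF approximation is
$$\Sigma_\dagger=\Sigma^{\mathrm l}+\Sigma^{\mathrm s},\qquad \Sigma^{\mathrm s}=B^{-1}DB^{-\mathrm T}.$$
For $Z=\emptyset$, this is the classical Vecchia approximation.

A *path* of length $L\ge0$ is a sequence $i_0>\dots>i_L$ with $i_{l+1}\in N(i_l)$. Its weight is $\prod_l A_{i_li_{l+1}}$. The entry $(B^{-1})_{ij}$ is the sum of the weights of all paths from $i$ to $j$.

## 3 Growth analysis

We work under the following assumptions.

**Assumption 1.** The inputs are the first $n$ terms of a sequence of independent uniform points in $[0,1]^d$, where $d\ge2$.

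**Assumption 2.** The kernel is Matérn with smoothness $\nu\in(1,\infty)$ or Gaussian ($\nu=\infty$). It has unit variance, fixed and possibly coordinate-specific length scales, and no nugget.

**Assumption 3.** The numbers $m\ge0$ and $m_v\ge d+1$ are fixed. The set $Z$ has at most $m$ points and contains no input. It may depend arbitrarily on $n$ and on the inputs.

*Random ordering* means the order of sampling. Let $M_j=\binom{j+d}{d}$ and define
$$k=\max\{j\in\mathbb N:\ j<\nu,\ M_j\le m_v\},\qquad \mu=\min(\nu,k+1),\qquad \beta=2k-\frac{2\mu}{d}.$$
Then $k\ge1$, and $\beta>0$ unless $(d,k,\mu)=(2,1,2)$. Constants $c,C>0$ may depend on all fixed parameters, but not on $n$, the inputs, or $Z$.

### 3.1 Lower bounds

**Theorem 3.1. Blow-up under random ordering**

*Suppose Assumptions 1–3 hold, with random ordering and either neighbor rule. Let $\gamma\in[0,1)$ and $\eta>0$. Almost surely, for all large $n$, there is a set $S$ of at least $n^\gamma$ indices such that*
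$$\Sigma^{\mathrm s}_{SS}\succeq n^{\beta-2k\gamma-\eta}I.$$
*In particular, $\max_i(\Sigma_\dagger)_{ii}\ge\max_i\Sigma^{\mathrm s}_{ii}\ge n^{\beta-\eta}$.*

The proof is in Appendix B. The exponent $\beta$ never decreases when neighbors are added, and Table 1 lists some of its values. If $\beta>1$, then $\|\Sigma_\dagger\|_2/\|\Sigma\|_2$ and the *average* variance $\mathrm{Tr}(\Sigma_\dagger)/n$ also diverge.

| Kernel | $d=2$ | $d=5$ | $d=10$ | $d=20$ |
|---|---|---|---|---|
| 3/2-Matérn | 0.5 | 1.4 | 1.7 | 1.85 |
| 5/2-Matérn | 1.5 | 3 | 1.6 | 1.8 |
| Gaussian | 5 | 2.8 | 1.6 | 1.8 |

*Table 1: The exponent $\beta$ for $m_v=30$.*

The blow-up can persist even with polynomially many inducing points.

**Proposition 3.2. Growing numbers of inducing points**

*In the setting of Theorem 3.1, use the Euclidean rule, let $\nu\le k+1$, and allow $|Z|\le n^\gamma$. Almost surely, $\max_i\Sigma^{\mathrm s}_{ii}\ge n^{\beta-2k\gamma-\eta}$ for all large $n$. If $Z$ is non-random, the bound improves to $n^{\beta-\eta}$.*

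Next, we consider two other standard orderings (Guinness, 2018). *Coordinate ordering* sorts the inputs by their first coordinate. *Maximin ordering* starts at the first sampled input and repeatedly appends the input farthest from those already listed.

**Theorem 3.3. Blow-up under coordinate and maximin ordering**

*Suppose Assumptions 1–3 hold with $d\ge3$, and let $\eta>0$.*

*(a) For coordinate ordering and either rule, almost surely $\max_i\Sigma^{\mathrm s}_{ii}\ge n^{\beta-\eta}$ for all large $n$.*

*(b) Let $1<\nu<2$ and $m_v\ge d+2$. Use maximin ordering and the Euclidean rule, both with the same distance. Then $\max_i\Sigma^{\mathrm s}_{ii}\ge n^{1-2\nu/d-\eta}$ with probability tending to one.*

The proofs are in Appendices B and C. For the 3/2-Matérn kernel with Euclidean neighbors, $d\ge4$, and $m_v\ge d+2$, all three orderings thus produce unbounded variances.

### 3.2 Upper bounds

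**Theorem 3.4. Upper bounds under random ordering**

*Suppose Assumptions 1–3 hold, with random ordering and non-random $Z\subset[0,1]^d$. Almost surely, for all large $n$, we have $\|B\|_2\le n^C$ and*
$$\|\Sigma^{\mathrm s}\|_2\le\begin{cases}n^C&\text{for the Euclidean rule,}\\ n^{C\log n}&\text{for the correlation rule.}\end{cases}$$

The proof is in Appendix D. For the Euclidean rule and $\beta>0$, Theorems 3.1 and 3.4 give $\log\|\Sigma^{\mathrm s}\|_2\asymp\log n$. In this setting, (1) can be improved to a polynomial bound and to nothing of smaller order.

## 4 Consequences for preconditioners

Let $W$ be diagonal with $0<w_0\le W_{ii}\le1$ for a fixed $w_0$. An example is $W=I/4$, which arises for a Bernoulli-logit likelihood when Newton's method starts at zero. Gyger et al. (2025) propose two preconditioners.

- The VIFDU preconditioner for $\Sigma_\dagger^{-1}+W$ is $\Sigma_\dagger^{-1}+B^{\mathrm T}WB$.
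- The FITC preconditioner for $\Sigma_\dagger+W^{-1}$ is $R+\mathrm{diag}(\Sigma-R)+W^{-1}$, where $R$ is defined like $\Sigma^{\mathrm l}$ from a second set of inducing points.

The condition number is the ratio of the extreme eigenvalues of the preconditioned matrix.

**Proposition 4.1. Condition numbers**

*In the setting of Theorem 3.1, the following hold almost surely for all large $n$.*

*(a) The condition number is at least $n^{\beta-\eta}$ for VIFDU and for FITC of any rank.*

*(b) It is at least $n^{\beta-2k\gamma-\eta}$ for every preconditioner $R+P_0+W^{-1}$ of $\Sigma_\dagger+W^{-1}$ with $R\succeq0$, $\mathrm{rank}(R)<n^\gamma$, and $0\preceq P_0\preceq I$.*

*(c) For the Euclidean rule and non-random $Z\subset[0,1]^d$, it is at most $n^C$ for VIFDU and FITC.*

*Proof.* We evaluate generalized Rayleigh quotients and absorb constants by decreasing $\eta$.

(a) The FITC preconditioner has diagonal entries $1+W_{ii}^{-1}$. The quotient is therefore $1$ at the coordinate vector $e_1$ and at least $c\Sigma^{\mathrm s}_{ii}$ at $e_i$. For VIFDU, the quotient at $e_n$ is $1$ because $Be_n=e_n$. Since $W\preceq D^{-1}$, this preconditioner is at most $2(\Sigma^{\mathrm s})^{-1}$. Hence the largest quotient is at least $w_0\|\Sigma^{\mathrm s}\|_2/2$.

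(b) The quotient at $e_1$ is at most $2$. The kernel of $R$ contains a nonzero vector supported on $S$, to which Theorem 3.1 applies.

(c) For FITC, both matrices lie between $W^{-1}$ and $(2+n+\|\Sigma_\dagger\|_2)W^{-1}$. For VIFDU, both lie between $\Sigma_\dagger^{-1}$ and $(1+\|B\|_2^2\|\Sigma_\dagger\|_2)\Sigma_\dagger^{-1}$. Now apply Theorem 3.4. ∎

In the setting of (c), the standard CG estimate gives a relative energy-norm error of at most $2(1-n^{-C})^t$ after $t$ iterations. Parts (a) and (b) limit every analysis based on condition numbers. They are not lower bounds on the number of iterations.

## 5 Conclusion

For smooth kernels without a nugget and $\beta>0$, no fixed number $m_v\ge d+1$ of nearest neighbors keeps the variances bounded on uniform inputs in random order. A fixed number of inducing points does not change this.

The results are asymptotic. The configurations responsible are very rare, and we make no claim about the sample sizes used in experiments or about prediction accuracy. We have not determined the exact growth exponent. Other open cases are $\nu\le1$, a fixed positive nugget, maximin ordering in the plane, and a polynomial upper bound for the correlation rule with inducing points.

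## Appendix

## A Local estimates

Let $\mathcal H$ be the reproducing kernel Hilbert space of $b$. For $\nu<\infty$, the spectral density satisfies $f(\omega)\asymp(1+|\omega|)^{-2\nu-d}$, so $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm.

**Lemma A.1. Taylor expansions and test functions**

*Let $E$ be any finite set.*

*(a) For $|u|\le1$, the variable $b_E(s+u)$ differs from its Taylor polynomial of degree $k$ at $s$ by at most $C|u|^\mu\log^{1/2}(e/|u|)$ in norm. The logarithm is needed only if $\nu=k+1$.*

*(b) If $\phi\in\mathcal H$ vanishes on $E$ and $\partial$ is a directional derivative of order between $0$ and $k$, then $|\partial\phi(s)|\le\|\phi\|_{\mathcal H}\|\partial b_E(s)\|$.*

*(c) If $\nu<\infty$, $\psi\in C_c^\infty$, and $h\le\sqrt d$, then $\|\psi((\cdot-s)/h)\|_{\mathcal H}\le C_\psi h^{-\nu}$. In particular, $\|b_E(s)\|\ge ch^\nu$ if $\mathrm{dist}(s,E)\ge h$.*

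*(d) Fix $r>0$ and let $\mathrm{dist}(s_0,Z)\ge r$. There is a smooth $\chi$ with $\chi(s_0)=1$, $\chi|_Z=0$, and derivatives up to order $k$ bounded by $C$. For every polynomial $q$ in $s-s_0$ of degree at most $k+1$, the norm $\|\chi q\|_{\mathcal H}$ is at most $C$ times the largest absolute coefficient of $q$.*

*Proof.* (a) The degree-$k$ Taylor remainder of $e^{\mathrm i\omega\cdot u}$ is at most $C\min(|\omega\cdot u|^k,|\omega\cdot u|^{k+1})$. Integrating its square against $f$, separately over $|\omega|\le1/|u|$ and the complement, gives the claim for $b$. The process $b_E$ is an orthogonal projection of $b$.

(b) Write $\phi(s)=\langle Y,b(s)\rangle$ with $\|Y\|=\|\phi\|_{\mathcal H}$. Since $Y\perp b(e)$ for $e\in E$, we have $\phi(s)=\langle Y,b_E(s)\rangle$.

(c) Rescale the Sobolev norm and apply (b).

(d) Take $\chi(s)=g(s-s_0)\prod_{\zeta\in Z}|s-\zeta|^2/|s_0-\zeta|^2$. Here $g$ is the covariance function if $\nu=\infty$, and $g(u)=e^{-|u|^2}$ otherwise. The product is a polynomial in $s-s_0$ with bounded degree and coefficients. A polynomial multiple of $g$ is a linear combination of derivatives of $g$ and lies in $\mathcal H$. Translation invariance of the norm gives the uniform bound. ∎

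**Lemma A.2. Both rules are locally Euclidean**

*There are $r,c>0$ such that, for each $\kappa>0$, there is a finite family of pairs $(U,G)$ of a ball $U\subset[0,1]^d$ and an invertible matrix $G$ with the following property. For every $Z$ with $|Z|\le m$, some pair satisfies $\mathrm{dist}(U,Z)\ge r$ and*
$$\varrho(s,t)\ge c|s-t|\qquad(s\in U,\ t\in[0,1]^d\setminus Z),$$
$$\big|\varrho(s,t)-|G(s-t)|\big|\le\kappa|G(s-t)|\qquad(s,t\in U).$$

*Proof.* Fix $m+1$ disjoint balls of radius $2r$ in the cube. One of them, with center $o$, avoids $Z$. This settles the Euclidean rule.

For the correlation rule, let $|s-o|\le r$. Apply Lemma A.1(b,d) with $s_0=s$, first to $q=1$ and then to $q(x)=(x-t)\cdot(s-t)/|s-t|$. This gives $\|b_Z(s)\|\ge c$ and
$$c|s-t|^2\le\|b_{Z\cup\{t\}}(s)\|^2\le1-\mathrm{corr}(b_Z(s),b_Z(t))^2\le2\varrho(s,t)^2.$$
The $L^2$-derivative of $b$ is bounded and uniformly continuous. Near $o$, the same is therefore true of $V=b_Z/\|b_Z\|$, uniformly in $Z$. Hence, uniformly as $s,t\to o$,
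$$\varrho(s,t)=2^{-1/2}\|V(s)-V(t)\|=|G_Z(s-t)|+o(|s-t|)$$
for a symmetric matrix $G_Z$ with eigenvalues in $[c,C]$. Take a small ball $U$ around each center and a fine finite net of such matrices. ∎

We also use the Remez inequality of Brudnyi and Ganzburg (1973). For a ball $K$ and a nonzero polynomial $q$ of degree at most $j$, where $j\ge1$,
$$\mathrm{vol}\{u\in K:|q(u)|\le\tau^j\sup_K|q|\}\le4d\,\tau\,\mathrm{vol}(K). \tag{3}$$

## B Lower bounds for random and coordinate ordering

### B.1 One large weight

Let $p=m_v-1$. In variables $(t,v)\in\mathbb R^{d-1}\times\mathbb R$, let $\Pi^-$ be the span of all monomials of degree at most $k$ other than $v^k$. A *template* is a list of $p$ points with distinct nonzero $t$-components such that:

- the first $M_k-1$ points are unisolvent for $\Pi^-$;
- if $\nu>k+1$, all points lie on the surface $v^k=t_1^{k+1}$, and arbitrary data on them can be interpolated in degree $k+1$.

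Templates exist in every neighborhood of the origin. To see this, parametrize the surface by $t_1=\tau^k$, $v=\tau^{k+1}$. Among monomials of degree at most $k+1$, only $v^k$ and $t_1^{k+1}$ become equal under this substitution. Omit $v^k$ and list the others by increasing degree. They are linearly independent on the surface. We can thus choose points successively so that the first $j$ points are unisolvent for the first $j$ monomials, for all $j\le\min(p,M_{k+1}-1)$. Each choice only has to avoid the zeros of a nonzero polynomial. Finally, $p\ge M_k-1$, and $m_v<M_{k+1}$ if $\nu>k+1$.

**Lemma B.1. Amplification near a hyperplane**

*Fix a template, $r>0$, and an invertible matrix $T$. Let $\Phi(u)=s_0+hTu$, where $\mathrm{dist}(s_0,Z)\ge r$ and $h=n^{-1/d+o(1)}$. Suppose that*
$$\delta\log n\le\varepsilon\le1,\qquad\delta^k\ge h^{\mu-k}. \tag{4}$$
*Write $u=(t,y)$ and $v=y/\delta$. Let $\mathcal A$ consist of $p$ points whose $(t,v)$-coordinates are within $o(1)$ of the template, and within $O(\delta^{k+1})$ if $\nu>k+1$. Then, uniformly for bounded $x,z$ with $|y(x)|,|y(z)|\ge\varepsilon$,*
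$$w_{Z\cup\Phi(\mathcal A)}(\Phi(x),\Phi(z))=(1+o(1))\left(\frac{y(x)}{y(z)}\right)^k.$$

*Proof.* Put $X=b_{Z\cup\Phi(\mathcal A)}\circ\Phi$ and $\tau=h^\mu\sqrt{\log n}$. By Lemma A.1(a), for bounded $u$,
$$X(u)=\xi v^k+P(t,v)+O(\tau),\qquad \xi=\partial_v^kX(0)/k!,$$
where $P\in\Pi^-$ has coefficients in $L^2$. Since $X$ vanishes on $\mathcal A$, unisolvence bounds these coefficients by $C(\|\xi\|+\tau)$. The degree of $P$ in $v$ is at most $k-1$. For $|y|\ge\varepsilon$ we have $|v|\ge\log n$, and so
$$\|v^{-k}X(u)-\xi\|\le C(\|\xi\|+\tau)/\log n.$$
The lemma therefore follows once we show that $\|\xi\|\ge ch^\mu$. By Lemma A.1(b), it suffices to find $\phi$ vanishing on $Z\cup\Phi(\mathcal A)$ with
$$\|\phi\|_{\mathcal H}\le Ch^{-\mu},\qquad\partial_v^k(\phi\circ\Phi)(0)/k!=1+o(1).$$
We regard $t$ and $v$ as functions of $s=\Phi(u)$. Lemma A.1(d) and (4) give $\|\chi v^k\|_{\mathcal H}\le C(h\delta)^{-k}\le Ch^{-\mu}$.

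If $\nu\le k+1$, cancel the bounded values of $\chi v^k$ on $\mathcal A$ by subtracting bumps of fixed radius in the variable $u$. Their supports can be chosen disjoint and away from $u=0$, and they avoid $Z$ for large $n$. Each bump has norm $O(h^{-\nu})$, as required.

If $\nu>k+1$, the values of $v^k-t_1^{k+1}$ on $\mathcal A$ are $O(\delta^{k+1})$. Interpolate them by a polynomial $q(t,v)$ of degree at most $k+1$ with coefficients $O(\delta^{k+1})$. As a polynomial in $(t,y)$, it has bounded coefficients. By Lemma A.1(d), $\phi=\chi\cdot(v^k-t_1^{k+1}-q)$ has norm $O(h^{-k-1})$. The derivative condition holds because the $v$-derivatives of $\chi\circ\Phi$ of orders $1,\dots,k$ are $O(h\delta)$. ∎

### B.2 Proof of Theorem 3.1

Fix $\gamma'\in(\gamma,1)$ and a large integer $L$. Put
$$L_0=1+4pd(k+2),\qquad h=n^{-1/d},\qquad\varepsilon=n^{-(1-\gamma')/(L+L_0)},\qquad\delta=\varepsilon^2.$$
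Since $\mu>k$, condition (4) holds for large $L$ and $n$.

**Step 1: Geometry.** Take unit vectors $e_\pm\in\mathrm{span}(e_1,e_2)$ with $e_+\cdot e_-=7/8$, and let $H_\pm=\mathrm{span}(e_\pm,e_3,\dots,e_d)$. Let $\sigma(j)$ be the sign of $(-1)^j$, and put
$$\rho_j=(2/3)^j,\qquad \bar z_j=\rho_je_{\sigma(j)}\quad(0\le j\le L),\qquad o_\pm=-\tfrac14\rho_Le_\pm.$$
For $j\ge1$ and $i\le j-2$,
$$|\bar z_j-\bar z_{j-1}|=\sqrt{5/8}\,\rho_j,\qquad|\bar z_j-\bar z_i|\ge\tfrac54\rho_j,$$
$$|\bar z_j-o_{\sigma(j-1)}|<\rho_j+\tfrac14\rho_L=|\bar z_j-o_{\sigma(j)}|.$$
Thus $\bar z_{j-1}$ and $o_{\sigma(j-1)}$ are strictly the two points nearest to $\bar z_j$ among $o_+,o_-,\bar z_0,\dots,\bar z_{j-1}$. Both lie on $H_{\sigma(j-1)}$, whereas $\bar z_j$ has distance $\sqrt{15}\rho_j/8$ from that hyperplane.

Choose $\kappa<\rho_L/12$ so small that these comparisons survive moving each point by $3\kappa$ and distorting distances by factors $1\pm\kappa$. Fix a template within distance $\kappa/4$ of the origin. A *zigzag* consists of two *bases* $\mathcal A_\pm$ of $p$ points each and points $z_0,\dots,z_L$, subject to three conditions.

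1. In fixed orthonormal coordinates $(t,y)$ with origin $o_\pm$ and $H_\pm=\{y=0\}$, the base $\mathcal A_\pm$ has one point within $\delta^{k+2}$ of $(t,\delta v)$ for each template point $(t,v)$.
2. The distance from $z_j$ to $H_{\sigma(j)}$ lies in $[\varepsilon,2\varepsilon]$, and the projection of $z_j$ onto $H_{\sigma(j)}$ is within $\kappa$ of $\bar z_j$.
3. If $\nu>k+1$, then for any $m_v$ of the base points, some polynomial $q$ of degree at most $k+1$ with coefficients in $[-1,1]$ vanishes on them and satisfies $|q(z_0)|\ge\delta^{k+1}$.

In condition 3 we have $m_v<M_{k+1}$, so there is always a vanishing polynomial with largest absolute coefficient one. For given bases, (3) shows that the condition excludes only a volume $O(\delta)=o(\varepsilon)$ of positions $z_0$. The set of zigzags therefore has Lebesgue measure at least
$$c\,\delta^{2pd(k+2)}\varepsilon^{L+1}=c\,\varepsilon^{L+L_0}.$$

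**Step 2: Zigzags occur.** Fix a pair $(U,G)$ from Lemma A.2. Pack $U$ with at least $cn$ disjoint cubic cells of side $C_0h$, where $C_0$ is large. A cell with center $s_*$ is *good* if:

- its inputs are exactly the image of a zigzag under $u\mapsto s_*+hG^{-1}u$;
- the base points have indices at most $n/2$;
- the points $z_0,\dots,z_L$ have increasing indices larger than $n/2$.

Replace the two halves of the sample by independent Poisson samples with the same expected sizes, each randomly ordered. The cells are then independently good, each with probability at least $c\varepsilon^{L+L_0}=cn^{\gamma'-1}$. By Chernoff's bound, at least $cn^{\gamma'}$ cells are good, except with probability $\exp(-cn^{\gamma'})$. Conditioning on the two sample sizes multiplies this probability by at most $Cn$.

By the Borel–Cantelli lemma, almost surely for large $n$, each of the finitely many pairs $(U,G)$ has at least $cn^{\gamma'}$ good cells. This event does not involve $Z$.

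**Step 3: Variances.** Given $Z$, choose its pair from Lemma A.2 and consider a good cell. For large $C_0$, the points of the zigzag are closer to each other in the distance $\varrho$ than to any input outside the cell. Since $2p\ge m_v$, all neighbors of $z_0$ are base points. By Step 1,
$$N(z_j)=\mathcal A_{\sigma(j-1)}\cup\{z_{j-1}\}\qquad(1\le j\le L).$$
By (2) and Lemma B.1, the coefficient of $z_{j-1}$ in the row of $z_j$ has absolute value at least $c\varepsilon^{-k}$.

We also have $D_{z_0}\ge c\delta^{2k+2}h^{2\mu}$. For $\nu\le k+1$, this follows from Lemma A.1(c). Otherwise, apply Lemma A.1(b,d) to the polynomial in condition 3.

A path that starts at $z_L$ and leaves the chain $z_L,\dots,z_0$ enters a base, after which all its indices are at most $n/2$. It cannot reach the point $z_0$ of any good cell. Let $S$ index the points $z_L$ of the good cells. The block of $B^{-1}D^{1/2}$ with rows $S$ and columns indexed by the points $z_0$ is thus diagonal. Dropping all other columns gives
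$$\Sigma^{\mathrm s}_{SS}\succeq c\,\varepsilon^{4k+4-2kL}\,n^{-2\mu/d}I.$$
The exponent of $n$ on the right is
$$(1-\gamma')\frac{2kL-4k-4}{L+L_0}-\frac{2\mu}d.$$
It exceeds $\beta-2k\gamma-\eta$ if $\gamma'$ is close to $\gamma$ and $L$ is large. ∎

### B.3 Proof of Proposition 3.2

Pack the whole cube with cells and use $G=G_0$. Put $r_n=hn^{\eta'}$ for a small $\eta'>0$, and discard the at most $Cn^{\gamma+d\eta'}$ cells within distance $r_n$ of $Z$. In Lemma B.1, replace $\chi$ by a bump of radius $r_n$. For large $L$, Lemma A.1(c) gives
$$\|\chi v^k\|_{\mathcal H}\le C\big(r_n/(h\delta)\big)^kr_n^{-\nu}\le Ch^{-\nu}.$$
Hence Step 3 applies in every remaining good cell. For arbitrary $Z$, take $\gamma'$ slightly larger than $\gamma+d\eta'$, so that a good cell remains. For non-random $Z$, run Step 2 on the $cn$ remaining cells with $\gamma'$ close to zero. ∎

### B.4 Proof of Theorem 3.3(a)

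Multiplying $G$ on the left by an orthogonal matrix, we may assume that the first coordinate of $G^{-1}u$ is a positive multiple of $u_3$. Confine the third coordinates of $z_0,\dots,z_L$ to successive disjoint subintervals of $(\kappa/2,3\kappa/4)$. This changes the lower bound on the measure of zigzags by a constant factor.

In a good cell, sorting now lists the bases first and then $z_0,\dots,z_L$. The neighbor sets are those of Step 3, and the chain is the only path from $z_L$ to $z_0$. The bound on the variance at $z_L$ follows as before, with $\gamma'$ close to zero. ∎

## C Lower bound for maximin ordering

We prove Theorem 3.3(b). Here $k=1$ and $\mu=\nu$. Maximin ordering would list the tightly clustered bases of a zigzag last, so a different configuration is needed. Fix a large $L$ and put
$$h=n^{-1/d}\log^{-3}n,\qquad\varepsilon=n^{-1/(2L+m_v)},\qquad\delta=\varepsilon/\log n,\qquad H=\{u_d=0\}.$$
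Then (4) holds for large $n$. Configurations are placed in the cube by maps $\Phi(u)=s_0+hG_0^{-1}u$, with $s_0$ in a ball $U$ from Lemma A.2.

**Step 1: Geometry.** Since $m_v\ge5$, there is $\rho\in(1/2,3/5)$ with $2\rho-1=\rho^{m_v-3/2}$. Define *anchors* $a_j=\rho^je_1$ for $0\le j\le L'=L+m_v-2$, and put $\Delta_j=|a_j-a_{j-1}|$. By the choice of $\rho$, the distance $|a_j-a_{j+i}|$ is smaller than $\Delta_j$ for $0\le i\le m_v-3$ and larger for $i\ge m_v-2$.

Fix $1>\alpha_1>\alpha_1'>\dots>\alpha_L>\alpha_L'>0.99$. For $1\le j\le L$, define two *satellites* of $a_j$ by
$$x_j=a_j+\ell_j(a_j-a_{j+1})+(-1)^j\alpha_j\lambda e_2+\kappa_je_d,$$
$$z_j=a_j+\ell_j(a_j-a_{j+1})-(-1)^j\alpha_j'\lambda e_2,$$
where $\ell_j=3\lambda^2/(4\Delta_j\Delta_{j+1})$. For now, let $\kappa_j=0$ and let $\lambda>0$ be small.

Suppose $u$ and $u'$ are satellites of $a_j$ and $a_{j-1}$, with second coordinates $\alpha\lambda$ and $\alpha'\lambda$. Then
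$$|u-a_{j-1}|^2-\Delta_j^2=(\alpha^2-\tfrac32)\lambda^2+O(\lambda^4)<0, \tag{5}$$
$$|u-u'|^2-|u-a_{j-1}|^2=\big(\tfrac32\rho+(\alpha-\alpha')^2-\alpha^2\big)\lambda^2+O(\lambda^4). \tag{6}$$
Inequality (5) also holds for $j=1$. Expression (6) is negative if $\alpha\alpha'>0$ and positive otherwise.

Add the vertices of a regular simplex with center $R^2e_1$ and one vertex $g=-Re_1$. For large $R$, all anchors and satellites lie in its interior. Their nearest vertex is $g$, and every other vertex is farther from $g$ than from any of them.

Suppose maximin ordering of this configuration starts at a vertex. Then $g$ precedes all anchors and satellites, and the first two of these are $a_0$ and $a_{L'}$. Once $a_0,\dots,a_{j-1},a_{L'}$ are listed, with $j\le L$, the anchor $a_j$ has distance $\Delta_j$ from them. Its satellites are closer by (5). Later anchors and their satellites have distance at most $\rho^{j+1}+O(\lambda)<\Delta_j$. Hence $a_1,\dots,a_L$ follow in this order. After the remaining anchors come $x_1,z_1,\dots,x_L,z_L$. By (6), for $2\le j\le L$,
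$$N(x_j)=\{a_{j-1},\dots,a_{j+m_v-3},z_{j-1}\},\qquad N(z_j)=\{a_j,\dots,a_{j+m_v-3},x_j,x_{j-1}\}.$$

These conclusions rest on strict inequalities and survive small perturbations. After fixing $\lambda$, perturb the anchors within $H$ so that any $d$ of them are affinely independent. Keep the numbers $\ell_j$ and the formulas for the satellites. Then choose small positive $\kappa_1,\dots,\kappa_L\le\lambda$, in this order.

A *ladder* is any configuration within $1/\log n$ of this one in which the anchors are within $\delta/\log n$ of $H$ and each $z_j$ has distance from $H$ in $[\varepsilon,2\varepsilon]$.

**Step 2: Variances.** Let $2\le j\le L$. Any $p$ anchors, with $v=0$, form a template. By Lemma B.1, the coefficient of $z_{j-1}$ in the row of $x_j$ has absolute value at least $c/\varepsilon$.

To estimate the coefficient $w$ of $x_j$ in the row of $z_j$, put $E=Z\cup\Phi(N(z_j)\setminus\{x_j\})$ and $X=h^{-\nu}b_E\circ\Phi$. Lemma A.1(a) gives a linear map $\Gamma$ with
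$$X(u)=\Gamma(u-a_j)+O(|u-a_j|^\nu).$$
Since $m_v-2\ge d$, the points of $N(z_j)\setminus\{x_j\}$ affinely span $\mathbb R^d$. Thus $\|\Gamma\|\le C'$, with $C'$ independent of $n$ and $\kappa_j$. Moreover, $X(a_{j+1})=0$ gives $\|\Gamma(a_j-a_{j+1})\|\le C$. Therefore
$$\|\alpha_j'X(x_j)+\alpha_jX(z_j)\|\le C\lambda^\nu+C'\kappa_j+o(1).$$
Now apply Lemma A.1(b,c) to the function $(u-a_j)\cdot e_2$ times a bump of radius $\Delta_{j+1}/2$ at $a_j$. This gives $\|X(x_j)\|\ge c\lambda$.

In the last two estimates, $c$ and $C$ do not depend on $\lambda$ or on later choices. Taking first $\lambda$ and then $\kappa_j$ small enough, we obtain $|\alpha_j'+\alpha_jw|\le1/3$. Hence $|w|\ge1/2$.

The coefficient of $x_{j-1}$ in the same row is bounded uniformly in $n$. Indeed, the other neighbors again affinely span $\mathbb R^d$. Given them, the conditional standard deviation is $O(h^\nu)$ at $z_j$ by Lemma A.1(a), and at least $ch^\nu$ at $x_{j-1}$ by Lemma A.1(c).

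Let $F$ be the column of $B^{-1}$ belonging to $z_1$. It vanishes at the anchors and at $x_1$, and $F(z_1)=1$. For large $n$, induction gives
$$|F(x_j)|\ge c\varepsilon^{-1}|F(z_{j-1})|,\qquad|F(z_j)|\ge\tfrac12|F(x_j)|-C|F(x_{j-1})|\ge\tfrac14|F(x_j)|.$$
Lemma A.1(c) gives $D_{z_1}\ge ch^{2\nu}$. The variance at $z_L$ is thus at least $c\varepsilon^{2-2L}h^{2\nu}$, which exceeds $n^{1-2\nu/d-\eta}$ for large $L$ and $n$.

**Step 3: A ladder occurs and is entered at a vertex.** It suffices to treat each of the finitely many balls $U$ separately. Condition on the starting input, and pack $U$ with cells of side $n^{-1/d}$ that avoid it. Pack the middle half of each cell with a grid of subcubes of side $C_0h$, large enough to contain a ladder. Call a cell good if its inputs form a single ladder whose origin is the center of one of these subcubes.

Exactly $2L+m_v-1$ points of a ladder are confined to thin slabs around $H$. A cell is therefore good with probability at least $\varepsilon^{2L+m_v-1}\log^{-C}n$. The Poisson argument of Appendix B.2 shows that a good cell exists with probability tending to one.

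Condition on the first good cell $Q$ and on all inputs outside it. The occupied subcube is then uniformly distributed. Let $p_1,p_2,\dots$ be the maximin ordering of the outside inputs. Let $r_t$ be the distance from $p_t$ to its predecessors, with $r_1=\infty$.

The full ordering agrees with this sequence until it first enters $Q$. At that moment, the distance from any input in $Q$ to the listed set is at least $cn^{-1/d}$, and at most $r_t$ for every listed $p_t$. Its nearest listed point thus belongs to
$$\mathcal P=\{p_t:\ r_t\ge\max(cn^{-1/d},\mathrm{dist}(p_t,Q))\}.$$
Points of $\mathcal P$ with $r_t\in[r,2r)$ are $r$-separated and lie in a ball of radius $Cr$. Hence $|\mathcal P|\le C\log n$.

A hyperplane meets a fraction $O(\log^{-3}n)$ of the subcubes. With conditional probability $1-O(1/\log n)$, no bisector of two points of $\mathcal P$ meets the occupied subcube. All inputs in $Q$ then have the same nearest listed point, and the one farthest from it is a vertex of the simplex. Afterwards, the nearest listed point of each input in $Q$ lies in $Q$. Steps 1 and 2 therefore apply. ∎

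## D Upper bounds

We bound fractional moments of the path weights, a device familiar from Aizenman and Molchanov (1993). We need the Turán–Nazarov inequality (Nazarov, 1993). If $q(\tau)=\sum_{i=1}^Nc_ie^{\omega_i\tau}$ with real $\omega_i$, and $F$ is a subset of positive measure of an interval $I$, then
$$\sup_I|q|\le e^{|I|\max_i|\omega_i|}\,(C|I|/|F|)^{N-1}\sup_F|q|. \tag{7}$$

**Lemma D.1. A uniform fractional moment**

*There is $\theta>0$ such that, for all $E\subset[0,1]^d$ with $|E|\le m+m_v$, all $x\in[0,1]^d$, and all $R\le\sqrt d$,*
$$\int_{|z-x|\le R}|w_E(x,z)|^\theta\,dz\le CR^d.$$

*Proof.* We may assume that $x\notin E$. The function $\phi(z)=\langle b_E(x),b_E(z)\rangle/\|b_E(x)\|$ satisfies
$$\|\phi\|_{\mathcal H}=1,\qquad|\phi(z)|\le\|b_E(z)\|,\qquad|w_E(x,z)|\le\phi(x)/\|b_E(z)\|.$$
It suffices to show, for every $\zeta\in(0,1)$, that $|w_E(x,z)|\le C\zeta^{-C}$ outside a subset of the ball of volume $C\zeta R^d$.

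For $\nu=\infty$, the function $\phi$ is a combination of at most $N=m+m_v+1$ kernel translates. On a ray from $x$, it is a Gaussian factor bounded above and below, times an exponential sum with $N$ bounded real exponents. By (7), $|\phi|\ge\zeta^N\phi(x)$ on the ray outside a set of length $C\zeta R$. Integration over directions gives the claim.

For $\nu<\infty$, split $\phi$ at frequency $1/R$ and put $j=\lfloor\nu\rfloor$. By the Cauchy–Schwarz inequality, the high-frequency part is bounded by $CR^\nu$. The derivatives of order $j+1$ of the low-frequency part are bounded by $CR^{\nu-j-1}$. Hence some polynomial $q$ of degree at most $j$ satisfies $q(x)=\phi(x)$ and $|q-\phi|\le CR^\nu$ on the ball.

By (3), outside a set of volume $C\zeta R^d$ we have both $|q(z)|\ge\zeta^j\phi(x)$ and $\mathrm{dist}(z,E)\ge\zeta R$. For such $z$, Lemma A.1(c) yields
$$\zeta^j\phi(x)\le\|b_E(z)\|+CR^\nu\le C\zeta^{-\nu}\|b_E(z)\|.\qquad∎$$

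*Proof of Theorem 3.4.* Every exceptional event below has probability $O(n^{-2})$, so the Borel–Cantelli lemma applies.

**Step 1: Paths are few and short.** We use backwards analysis (Seidel, 1993). Fix $i_0>\dots>i_L$. Condition on the unordered set $\{s_1,\dots,s_{i_l-1}\}$ and on all later inputs. This determines whether $i_0,\dots,i_l$ is a path, while $i_{l+1}\in N(i_l)$ has conditional probability at most $m_v/(i_l-1)$. Therefore
$$\mathbb E\sum_{\text{paths}}e^L\le n\prod_{i=2}^n\Big(1+\frac{em_v}{i-1}\Big)\le n^C.$$
By Markov's inequality, we may assume that there are at most $n^{C_1}$ paths, all of length at most $C_1\log n$.

On the event $j\in N(i)$, the set $E$ in (2) is determined by the inputs other than $s_j$. Lemma D.1 thus gives $\mathbb E|A_{ij}|^\theta\le C$, and we may assume that $\max_{i,j}|A_{ij}|\le n^{4/\theta}$. Since $D_i\le1$, this proves $\|B\|_2\le n^C$ and $\|\Sigma^{\mathrm s}\|_2\le n^{C\log n}$ for both rules.

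**Step 2: Neighborhoods along a path are small on average.** From now on, we use the Euclidean rule. Let $Q(i)$ be the smallest dyadic subcube of $[0,1]^d$ that contains $s_i$, has volume at least $1/i$, and contains at least $m_v$ earlier inputs. If there is none, take the unit cube. All neighbors of $s_i$ are within distance $C\,\mathrm{side}(Q(i))$.

For a path, put $Q_l=Q(i_l)$ and $\tau_l=\lfloor\log_2i_l\rfloor$. Define integers $j_l\ge0$ by $\mathrm{vol}(Q_l)=2^{j_l-\tau_l}$, and let $J=\sum_lj_l$. Let $Q_l'$ be the dyadic child of $Q_l$ containing $s_{i_l}$. We call $(\tau_l,Q_l')_{l\le L}$ the *itinerary* of the path.

For a given $J$, there are at most $n^C4^J$ possible itineraries with $L\le C_1\log n$. Indeed, there are at most $n^C$ monotone sequences $(\tau_l)$, at most $2^{J+L}$ sequences $(j_l)$, and at most $Cn$ positions for the first cube. Each $Q_{l+1}$ has volume at least $2^{-\tau_l}$ and is within distance $C\,\mathrm{side}(Q_l)$ of $Q_l$, which leaves at most $C2^{j_l}$ positions.

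Let $j_*$ be a large constant, and suppose that $J\ge2j_*(L+1)$. Since $\sum_{j\ge j_*}j^{-2}<1/2$, some value $j\ge j_*$ occurs at least $J/j^3$ times among the $j_l$. For those $l$, the child $Q_l'$ has volume at least $1/i_l$, so it contains fewer than $m_v$ inputs earlier than $i_l$.

The corresponding boxes $Q_l'\times[2^{\tau_l-1},2^{\tau_l})$ are pairwise equal or disjoint. Each occurs at most $m_v$ times, because $s_{i_l}\in Q_l'$. Each contains fewer than $m_v$ pairs $(s_i,i)$, whereas a fixed box of this size contains $2^{j-d-1}$ pairs on average.

Apply Chernoff's bound to the union of these boxes. For large $j_*$, a given itinerary of this kind occurs with probability at most $\exp(-c2^jJ/j^3)\le8^{-J}$. After a union bound, we may assume that all paths satisfy $J\le C_2\log n$.

**Step 3: Path weights.** Fix indices $i_0>\dots>i_L$ and a compatible itinerary with $L\le C_1\log n$ and $J\le C_2\log n$. For $l<L$, put
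$$F_l=|A_{i_li_{l+1}}|^\theta\,\mathbf 1\{s_{i_l}\in Q_l,\ |s_{i_{l+1}}-s_{i_l}|\le C\,\mathrm{side}(Q_l)\}.$$
By Lemma D.1, integrating $F_l$ first over $s_{i_{l+1}}$ and then over $s_{i_l}$ gives at most $C\,\mathrm{vol}(Q_l)^2$, whatever the other inputs are. The factors $F_{l+2},F_{l+4},\dots$ do not depend on these two inputs. We can thus integrate the even factors successively, and likewise the odd ones. The Cauchy–Schwarz inequality gives
$$\mathbb E\prod_{l<L}F_l^{1/2}\le\prod_{l<L}C\,\mathrm{vol}(Q_l)\le2^J\prod_{l<L}\frac C{i_l}.$$
The sum over all these indices and itineraries is at most $n^C$. By Markov's inequality and Steps 1–2, we may assume that every path has absolute weight at most $n^C$. There are at most $n^{C_1}$ paths, so $\|\Sigma^{\mathrm s}\|_2\le\|B^{-1}\|_F^2\le n^C$. ∎

## References

- Aizenman, M. and Molchanov, S. (1993). Localization at large disorder and at extreme energies: an elementary derivation. *Communications in Mathematical Physics* 157.
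- Brudnyi, Yu. and Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* 7.
- Datta, A., Banerjee, S., Finley, A., and Gelfand, A. (2016). Hierarchical nearest-neighbor Gaussian process models for large geostatistical datasets. *Journal of the American Statistical Association* 111.
- Driscoll, T. and Fornberg, B. (2002). Interpolation in the limit of increasingly flat radial basis functions. *Computers & Mathematics with Applications* 43.
- Emery, X. and Peláez, M. (2011). Assessing the accuracy of sequential Gaussian simulation and cosimulation. *Computational Geosciences* 15.
- Gonçalves, F., Prates, M., and Roberts, G. (2026). Bridging theory and practice in efficient Gaussian process-based statistical modeling for large datasets. arXiv:2603.18324.
- Guinness, J. (2018). Permutation and grouping methods for sharpening Gaussian process approximations. *Technometrics* 60.
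- Gyger, T., Furrer, R., and Sigrist, F. (2025). Vecchia-inducing-points full-scale approximations for Gaussian processes. arXiv:2507.05064.
- Kaminetz, E. and Webber, R. (2026). Everything is Vecchia: unifying low-rank and sparse inverse Cholesky approximations. arXiv:2603.05709.
- Kang, M. and Katzfuss, M. (2023). Correlation-based sparse inverse Cholesky factorization for fast Gaussian-process inference. *Statistics and Computing* 33.
- Nazarov, F. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5.
- Schäfer, F., Katzfuss, M., and Owhadi, H. (2021). Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM Journal on Scientific Computing* 43.
- Seidel, R. (1993). Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*. Springer.
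- Song, G., Riddle, J., Fasshauer, G., and Hickernell, F. (2012). Multivariate interpolation with increasingly flat radial basis functions of finite smoothness. *Advances in Computational Mathematics* 36.
- Szabo, B. and Zhu, Y. (2024). Vecchia Gaussian processes. arXiv:2410.10649.
- Vecchia, A. (1988). Estimation and model identification for continuous spatial processes. *Journal of the Royal Statistical Society B* 50.
- Zhu, Y., Peruzzi, M., Li, C., and Dunson, D. (2024). Radial neighbours for provably accurate scalable approximations of Gaussian processes. *Biometrika* 111.
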